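# Sharp Finite-Time Bounds for Over-the-Air Federated TD Learning, with Step Sizes Beyond the Inverse Mixing Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—In `OAC-FedTD`, $N$ agents evaluate a policy by sending temporal difference (TD) directions over a noisy fading multiple-access channel. We prove a sharper finite-time bound for this algorithm under Markovian sampling, with no change to the algorithm or the channel model. The admissible step size grows with $N$ and can be far larger than the inverse of the mixing time $\tau$. With enough agents, $\tau$ therefore enters the burn-in only additively. Neither the fading variance nor the receiver noise is multiplied by $\tau$, and the whole error floor vanishes as $N$ grows. The leading sampling term depends on the feature dimension instead of the inverse smallest eigenvalue of the feature covariance. Lower bounds show that each remaining floor term is needed. For the averaged iterate we identify the exact leading constant of the $1/(NT)$ error after $T$ rounds, whenever $\log N=o(T)$.**

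***Index Terms*—Federated reinforcement learning, over-the-air computation, Markovian sampling, linear speedup, lower bounds.**

## I. Introduction

Federated reinforcement learning pools the experience of many agents in order to shorten training. Over-the-air computation (OAC) suits large federations because the channel itself adds the agents' signals, so the uplink bandwidth need not grow with their number. The price is that the sum is distorted by fading and receiver noise.

Dal Fabbro, Mitra, Heath, Schenato and Pappas [1] proved that TD learning retains a linear speedup over such a channel. Their guarantee has three limitations. Its step-size restriction does not relax with $N$, so additional agents never shorten the transient. Every noise term, including the receiver noise, is multiplied by a mixing time. Finally, part of the error floor is independent of $N$, and the speedup is stated for horizons of order at least $N$ mixing times. This raises the question: *Which of these limitations belong to the algorithm, and how many agents can it put to use?*

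**Related work.** Three lines of research are relevant.

• *Single-Agent TD Learning.* Finite-time bounds under Markovian sampling go back to [3], [4]. Sharp leading terms for averaged iterates appear in [5], [6], and the constant-step bias is studied in [10]. Step sizes free of the feature conditioning are obtained in [7] by discarding samples, and in [8] with a schedule proportional to $1/\tau$. For tabular TD, Peng [9] obtains an additive transient. These results concern one trajectory and no channel.

• *Federated TD Learning.* Linear speedups have been proved with local updates, erasures, heterogeneity and parameter-free averaging [11]–[15]. To our knowledge, the Markovian analyses in this line either subsample or keep the product of step size and mixing time bounded, whatever $N$ is. For batch least squares, many trajectories are known to compensate for dependence [16]. The closest result to ours is [1].

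• *Techniques.* We split the error into a linear process and a remainder, as in [17], [6], [13]. Our energy inequality is a pathwise version of the stationary Dirichlet-form identity of [18], [19]. Using algorithmic stability to handle mixing data follows [20], and leave-one-out arguments appear in federated Q-learning [21]. The new step here is to show that one agent's recent influence is of order $\alpha\tau/N$, where $\alpha$ is the step size, even when $\alpha\tau$ is large. Its influence on the remainder is smaller still.

**Contributions.** First, Theorem 1 removes all three limitations and improves the dependence on the feature conditioning. Second, Corollaries 1 and 2 give a linear speedup for up to exponentially many agents, and an exact leading constant for subexponentially many. Third, Theorem 2 gives lower bounds for the error floor and for the additive mixing-time cost.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_M^2=x^\top Mx$. For a random vector, $\|X\|_2^2=\mathbb E\|X\|^2$. The $j$-th coordinate of $x$ is $x(j)$. The letter $C$ denotes a universal constant that may change between occurrences.

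## II. System Model and `OAC-FedTD`

**Policy evaluation with linear function approximation.** A fixed policy induces a finite Markov chain with transition matrix $P$, reward function $R$ and discount factor $\gamma\in(0,1)$. The features $\phi(s)\in\mathbb R^d$ span $\mathbb R^d$ and satisfy $\|\phi(s)\|\le1$. The agents follow independent copies $(s_{i,k})_{k\ge0}$ of the chain from arbitrary fixed initial states. For a transition $o=(s,s')$, put
$$\psi(o)=\phi(s)-\gamma\phi(s'),\qquad g(\theta,o)=\big(R(s)-\langle\psi(o),\theta\rangle\big)\phi(s).$$
In round $k$, agent $i$ observes $o_{i,k}=(s_{i,k},s_{i,k+1})$ and transmits $g(\theta_k,o_{i,k})$.

**Over-the-air computation model.** As in [1], the server starts from a fixed $\theta_0$ and updates
$$\theta_{k+1}=\theta_k+\alpha\Big(\frac1N\sum_{i=1}^Nh_{i,k}\,g(\theta_k,o_{i,k})+w_k\Big).\tag{1}$$
The gains $h_{i,k}$ have mean $m_h>0$ and variance $\sigma_h^2$, and no higher moment is assumed. The receiver noise is $w_k\sim\mathcal N(0,\tilde\sigma_w^2N^{-2}I)$. All gains, noise vectors and trajectories are mutually independent.

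**Objective and challenges.** The usual analysis compares $\theta_k$ with $\theta_{k-\tau}$, which requires the iterate to be almost constant over a mixing time. We seek bounds that remain valid when it is not.

## III. Main Result

**Assumption 1.** *The matrix $P$ is irreducible and aperiodic.*

Let $\pi$ be the stationary distribution and $\bar\pi(s,s')=\pi(s)P(s,s')$. Define
$$\Sigma=\mathbb E_\pi[\phi\phi^\top],\quad \Psi=\mathbb E_{\bar\pi}[\psi\psi^\top],\quad A(o)=\phi(s)\psi(o)^\top,\quad A=\mathbb E_{\bar\pi}A(o).$$
The smallest eigenvalue $\omega>0$ of $\Sigma$ satisfies $d\le1/\omega$, since $\operatorname{tr}\Sigma\le1$. The TD fixed point $\theta^*$ is the unique zero of $\mathbb E_{\bar\pi}g(\cdot,o)$ [2]. Put $\xi(o)=g(\theta^*,o)$ and $\delta_k=\|\theta_k-\theta^*\|$. Subscripts $i,k$ denote evaluation at $o_{i,k}$, and $\phi_{i,k}=\phi(s_{i,k})$.

**Definition 1.** *The mixing time is $\tau=\min\{t\ge1:\max_s\|P^t(s,\cdot)-\pi\|_{\rm TV}\le1/4\}$.*

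By [22, Section 4.5],
$$\max_s\|P^k(s,\cdot)-\pi\|_{\rm TV}\le\epsilon_k:=2^{-\lfloor k/\tau\rfloor}.\tag{2}$$

**Table I: Normalized parameters**

| Symbol | Meaning |
|---|---|
| $\beta=1-\gamma$, $\ \lambda=\omega\beta$ | inverse horizon and mean contraction strength |
| $a=\alpha m_h$, $\ \rho=1-a\lambda$ | effective step size and contraction factor |
| $\hat h_{i,k}=h_{i,k}/m_h$, $\ \kappa=\sigma_h^2/m_h^2$ | normalized gain and its variance |
| $\nu=\tilde\sigma_w^2/(m_hN)^2$ | normalized receiver noise variance |
| $\eta=a(\tau+\kappa)/N$ | scale of one agent's influence |
| $\sigma_*=\max_{\bar\pi(o)>0}\lvert R(s)-\langle\psi(o),\theta^*\rangle\rvert$ | largest TD error at $\theta^*$ |
| $K_0=\delta_0^2+\sigma_*^2+ad\nu$ | initial scale |
| $\mathcal R_T=(1+a\tau)^3K_0\rho^T$ | transient term |

We compare the error with the linear process defined by $J_0=\theta_0-\theta^*$ and
$$J_{k+1}=LJ_k+a\zeta_k,\qquad L=I-aA,\qquad \zeta_k=\frac1N\sum_i\hat h_{i,k}\xi_{i,k}+\frac{w_k}{m_h}.\tag{3}$$

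**Theorem 1.** *There are universal constants $c,C>0$ such that, if*
$$0<a\le c\min\Big\{\sqrt{1-\gamma},\ \frac{N(1-\gamma)}{\tau+\kappa},\ \frac1{\omega(1-\gamma)\tau}\Big\},\tag{4}$$
*then the iterates (1) satisfy, for every $T\ge0$,*
$$\mathbb E\delta_T^2\le C\left[\mathcal R_T+\frac{a\,d\,(\tau+\kappa)\sigma_*^2}{(1-\gamma)N}+\frac{a^2(\tau+\kappa)^2\sigma_*^2}{\omega(1-\gamma)^2N^2}+\frac{\alpha\,\tilde\sigma_w^2\,d}{m_h\omega(1-\gamma)N^2}\right].\tag{5}$$
*Moreover,*
$$\mathbb E\|\theta_T-\theta^*-J_T\|^2\le C\left[\mathcal R_T+\frac{\eta\,(\eta\sigma_*^2+ad\nu)}{\omega(1-\gamma)^2}\right].\tag{6}$$

**Discussion:** Let $\sigma=\max\{1,\max_s|R(s)|,\|\theta^*\|,\delta_0\}$ and $p_h=\max\{1,m_h^2+\sigma_h^2\}$. Then $\sigma_*\le3\sigma$ and $p_h/m_h^2\ge1+\kappa$. Theorem 1 of [1] has the same contraction factor $\rho$. Up to constants, its error floor and step-size range are
$$\frac{p_h}{m_h^2}\,\frac{a\tau_\alpha\sigma^2}{\lambda}\Big(\frac1N+\alpha^2\Big)+\tau_\alpha\frac{ad\nu}{\lambda},\qquad a\lesssim\frac{m_h^2\lambda}{p_h\tau_\alpha}.\tag{7}$$
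Here $\tau_\alpha$ is the time the expected TD direction takes to reach precision $\alpha^2$. It is of order $\tau\log(1/\alpha)$ in the worst case, although it can be below $\tau$ on particular instances. We compare the two guarantees with $\tau$ in place of $\tau_\alpha$.

1. *Step size.* Up to constants, (4) contains the range in (7). It allows $a\tau\gg1$ when $N$ and $\tau$ are large and $\lambda$ is small.
2. *Channel.* The receiver-noise term loses the factor $\tau$, and $\tau(1+\kappa)$ becomes $\tau+\kappa$. The mixing-time factor, described in [1] as tight in all three noise terms, is thus needed only for the sampling noise.
3. *Speedup.* No floor term is independent of $N$.
4. *Conditioning.* In the leading sampling term, $d$ replaces $1/\omega$, which can be arbitrarily larger.

Throughout the range in (7), we have $a\tau\lesssim1$, and the third term of (5) is dominated by the second. Hence (5) improves on (7) term by term there.

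**Corollary 1.** *Let $T\ge2$, $\Lambda=4\log(NT)$ and $\alpha=\Lambda/(m_h\lambda T)$. If*
$$T\ge\frac\Lambda c\max\Big\{\tau,\ \frac1{\omega\beta^{3/2}},\ \frac{\tau+\kappa}{N\omega\beta^2}\Big\},\tag{8}$$
*then*
$$\mathbb E\delta_T^2\le C\left[\frac{\delta_0^2}{NT}+\frac{\Lambda d}{\omega\beta^2NT}\Big((\tau+\kappa)\sigma_*^2+\frac{\tilde\sigma_w^2}{m_h^2\omega N}\Big)+\frac{\Lambda^2(\tau+\kappa)^2\sigma_*^2}{\omega^3\beta^4(NT)^2}\right].$$

For large $N$, the burn-in (8) is $\tau+\omega^{-1}\beta^{-3/2}$ up to the factor $\Lambda$. The range in (7) gives a transient of order at least $\tau\omega^{-2}\beta^{-2}$ for every $N$. In addition, (8) permits $N$ to be exponential in $T$, whereas Corollary 1 of [1] requires $T\gtrsim N\tau_\alpha$.

Polyak–Ruppert averaging [24] removes the logarithm. For the stationary chain, let $\Gamma_0=\mathbb E[\xi(o_0)\xi(o_0)^\top]$ and $\Gamma=\sum_{k\in\mathbb Z}\mathbb E[\xi(o_0)\xi(o_k)^\top]$.

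**Corollary 2.** *Fix the instance, the channel parameters and $\theta_0$. Let $T\to\infty$, with any $N=N_T$ satisfying $\log N=o(T)$. Put $x_T=\log(NT)/T$, $\alpha=x_T^{2/3}$ and $T_0=\lceil Tx_T^{1/6}\rceil$. The average $\bar\theta_T$ of $\theta_{T_0},\dots,\theta_{T-1}$ satisfies*
$$NT\,\mathbb E\|\bar\theta_T-\theta^*\|^2=\operatorname{tr}\Big(A^{-1}\Big[\Gamma+\kappa\Gamma_0+\frac{\tilde\sigma_w^2}{m_h^2N}I\Big]A^{-\top}\Big)+o(1).$$

Over an ideal channel, this is the classical asymptotic risk of averaged TD on one trajectory of length $NT$ [5], [6]. Fading contributes only through the one-step covariance $\Gamma_0$.

## IV. Outline of the Proof of the Main Result

### A. Key steps of the proof

For a set of agents $\mathcal I\subseteq\{1,\dots,N\}$, define
$$\bar A_k=\frac1N\sum_{i\in\mathcal I}A_{i,k},\quad \hat A_k=\frac1N\sum_{i\in\mathcal I}\hat h_{i,k}A_{i,k},\quad \Pi_{k,j}=(I-a\hat A_{k-1})\cdots(I-a\hat A_j),$$
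with $\Pi_{k,k}=I$. By default $\mathcal I$ contains all agents. A superscript $-i$ means that agent $i$ is omitted.

Let $e_k=\theta_k-\theta^*$ and $H_k=e_k-J_k$. Then $H_0=0$ and
$$e_{k+1}=(I-a\hat A_k)e_k+a\zeta_k,\qquad H_{k+1}=H_k-a\hat A_ke_k+aAJ_k.\tag{9}$$

The first step shows that $\Pi_{k,j}$ is bounded in mean square along every collection of trajectories. With $\chi=(3-\gamma)/2$, it rests on the scalar inequality
$$2z(z-\gamma z')\ge\tfrac12(z-\gamma z')^2+\tfrac32\beta z'^2+\chi(z^2-z'^2).\tag{10}$$
The two sides differ by $\frac\gamma2(z-z')^2+\frac{\gamma\beta}2z'^2\ge0$. The last term of (10) telescopes along a trajectory, which motivates the definitions
$$V_k(x)=\|x\|^2-\frac{a\chi}N\sum_{i\in\mathcal I}\langle\phi_{i,k},x\rangle^2,$$
$$U_k(x)=\frac1N\sum_{i\in\mathcal I}\langle\psi_{i,k},x\rangle^2,\qquad Q_k(x)=\frac1N\sum_{i\in\mathcal I}\langle\phi_{i,k+1},x\rangle^2.$$

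The second step decorrelates the iterate from one agent's current sample. We condition on the *entire* trajectories of the other agents, so the motion they cause does not have to be small. The third step inserts the resulting estimates into a recursion for $\mathbb EV_k(H_k)$.

From now on, (4) holds with some $c\le1/32$, and the constants $C$ do not depend on $c$. In particular,
$$a\le\tfrac1{32},\quad \eta\le c\beta,\quad \rho^{-\tau}\le2^{1/4},\quad b:=2a+\frac{45a^2}\beta\le\min\Big\{\frac14,\frac{47a}\beta\Big\},\tag{11}$$
and $\frac12\|x\|^2\le V_k(x)\le\|x\|^2$.

Fix $T$ and define
$$\mathcal W[u_k]=a\sum_{k=0}^{T-1}\rho^{T-1-k}u_k,\quad t_k=(1+ak)^22^{-k/(2\tau)}K_0,\quad \mathcal B=\mathcal R_T+\frac{\eta\sigma_*^2+ad\nu}\lambda.$$
Summing geometric series with the help of (11) gives
$$\mathcal W[1]\le1/\lambda,\qquad \mathcal W[t_k]\le C\mathcal R_T,\qquad \sum_{j\ge0}\epsilon_j\rho^{-j-1}\le C\tau.\tag{12}$$

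### B. Main Technical Lemmas

Let $\mathcal F_k$ be generated by all the trajectories, past and future, and by the channel variables of the rounds before $k$.

**Lemma 1 (Stability).** *Parts (a) and (b) hold for every set $\mathcal I$.*

*(a) Let $x,f,y$ be square integrable, with $x,f$ being $\mathcal F_k$-measurable. Suppose that $\bar y:=\mathbb E[y|\mathcal F_k]=-\bar A_kx+f$, and put $v=\mathbb E[\|y-\bar y\|^2|\mathcal F_k]$. Then*
$$\mathbb E[V_{k+1}(x+ay)|\mathcal F_k]\le V_k(x)-\tfrac a4U_k(x)-\tfrac75a\beta Q_k(x)+2a\langle x,f\rangle+ab\|f\|^2+a^2v.$$

*(b) If $x$ is $\mathcal F_j$-measurable, then $\|\Pi_{k,j}x\|_2^2\le2\|x\|_2^2$ for all $k\ge j$.*

*(c) We have $\|Lx\|^2\le\rho\|x\|^2-\frac a4\|x\|_\Psi^2$ and $a\sum_{n\ge0}\operatorname{tr}(L^n\Sigma(L^n)^\top)\le2d/\beta$.*

*(d) We have $\|e_k\|_2^2+\|J_k\|_2^2+\|H_k\|_2^2\le C(1+ak)^2K_0$.*

Next, fix an agent $i$ and a round $k$. Let $\mathcal G_j$ be generated by all trajectories and gains of the other agents, all receiver noise, the states $s_{i,0},\dots,s_{i,j}$, and the gains $h_{i,0},\dots,h_{i,j-1}$. Both $J_k$ and $H_k$ are $\mathcal G_k$-measurable.

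For a square-integrable, $\mathcal G_k$-measurable vector $X$, define the *influence* of agent $i$ by
$$D_{i,k}(X)^2=\sum_{1\le m\le k/(2\tau)}2^{-m/2}\big\|X-\mathbb E[X|\mathcal G_{k-m\tau}]\big\|_2^2.$$
Let $\tilde o\sim\bar\pi$ be independent of everything else. For maps $u,v$ from transitions to vectors of norm at most $2$, put
$$S_u(X)^2=\mathbb E\langle u(o_{i,k}),X\rangle^2+\mathbb E\langle u(\tilde o),X\rangle^2,$$
$$B_{u,v}(X,Y)=\mathbb E[\langle u(o_{i,k}),X\rangle\langle v(o_{i,k}),Y\rangle]-\mathbb E[\langle u(\tilde o),X\rangle\langle v(\tilde o),Y\rangle].$$
These quantities also depend on $(i,k)$. We suppress the indices when they are clear.

**Lemma 2 (Decoupling).** *For square-integrable, $\mathcal G_k$-measurable $X$ and $Y$,*
$$|B_{u,v}(X,Y)|\le C\big[D(X)S_v(Y)+D(Y)S_u(X)+D(X)D(Y)+2^{-k/(2\tau)}\|X\|_2\|Y\|_2\big].$$
*Moreover, each of the two summands of $S_u(X)^2$ is at most $6/5$ times the other, plus $C[D(X)^2+2^{-k/(2\tau)}\|X\|_2^2]$.*

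**Lemma 3 (Linear process).** *We have*
$$\|J_T\|_2^2\le C\Big[\mathcal R_T+\frac{d\eta\sigma_*^2}\beta+\frac{ad\nu}\lambda\Big],\qquad \mathcal W\big[\mathbb E\|J_k\|_\Psi^2\big]\le C\mathcal B.$$

The last two lemmas use the averages
$$\bar U_k=\mathbb EU_k(H_k),\qquad \bar Q_k=\mathbb EQ_k(H_k),\qquad \bar D_k=\frac1N\sum_iD_{i,k}(H_k)^2,$$
$$\bar S_k=\frac1N\sum_iS_\psi(J_k)^2=\mathbb EU_k(J_k)+\mathbb E\|J_k\|_\Psi^2.$$

**Lemma 4 (Influence of one agent).** *For all $i$ and $k$, $D_{i,k}(J_k)\le C\eta\sigma_*$. Moreover,*
$$\mathcal W[\bar S_k]\le C\mathcal B,\qquad \mathcal W[\bar D_k]\le C\eta^2\big(\mathcal B+\mathcal W[\bar U_k]\big).$$

**Lemma 5 (Markovian terms).** *Let $f_k=-(\bar A_k-A)J_k$. Then:*

*(a) $\mathbb E\|H_k\|_\Sigma^2\le\frac65\bar Q_k+C(\bar D_k+t_k)$.*

*(b) $2\mathbb E\langle H_k,f_k\rangle\le\frac1{16}\bar U_k+\frac15\beta\bar Q_k+C[\bar D_k/\eta+\eta\bar S_k+\eta^2\sigma_*^2/\beta+t_k]$.*

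*(c) $\|f_k\|_2^2\le C[\bar S_k/N+\eta^2\sigma_*^2+t_k]$.*

All proofs are in the Appendix.

## V. Tightness Results

We test Theorem 1 on explicit instances. Call a chain *$p$-refreshing* if at each step it draws a new state from $\pi$ with probability $p$, and otherwise stays where it is. Its distance from stationarity after $t$ steps from $s$ is $(1-p)^t(1-\pi(s))$. With at least two states, this gives $1/(2p)\le\tau\le3/p$.

**Theorem 2.** *There is a universal constant $c'>0$ such that the following hold.*

*(a) Let $d\ge1$, $0<\omega\le1/d$, $\gamma\in(0,1)$ and $0<p\le\beta$. If $d=1$, any $p\in(0,1]$ is allowed. There is a $p$-refreshing instance with these parameters and $\sigma_*=1$ such that, whenever (4) holds and $\eta\le c'd\lambda$,*
$$\liminf_{T\to\infty}\mathbb E\delta_T^2\ge c'\left[\frac{ad(\tau+\kappa)}{(1-\gamma)N}+\frac{\alpha\tilde\sigma_w^2d}{m_h\omega(1-\gamma)N^2}\right].$$

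*(b) Let $d=2$, $\gamma=1/2$, $0<\omega\le1/8$ and $0<p\le1/2$. There is a $p$-refreshing instance with $\sigma_*=1$ such that, whenever (4) holds, $a\tau\le1$, $\kappa\le\tau$ and $\eta\le c'$,*
$$\liminf_{T\to\infty}\|\mathbb E\theta_T-\theta^*\|^2\ge c'\,\frac{a^2(\tau+\kappa)^2}{\omega N^2}.$$

*(c) For every integer $\tau\ge1$, there are two instances with mixing time $\tau$ and $\sigma_*\le1$ with the following property. For any $N$, every estimator that uses at most $\tau$ rounds of observations has mean-square error at least $1/(2\beta^2)$ on one of them.*

In the regime of (a), the third term of (5) is dominated by the second. The whole floor in (5) is then tight in all parameters simultaneously. When $d\omega=1$, this regime is all of (4), up to the constant.

Part (b) shows that the third term is a real bias, with the right dependence on $a$, $\tau$, $\omega$ and $N$. Part (c) shows that no number of agents removes the additive $\tau$ in (8).

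## VI. Conclusion and Future Work

In `OAC-FedTD`, additional agents both lower the error floor and permit larger steps. The quantity that controls Markovian effects is $\eta=a(\tau+\kappa)/N$, and the channel noise pays no mixing-time penalty.

We do not claim optimality for the restriction $a\lesssim\sqrt{1-\gamma}$, for the prefactor $(1+a\tau)^3$, or for the power of $1-\gamma$ in the bias term. For $d\ge2$, Theorem 2(a) also requires $\tau\gtrsim1/(1-\gamma)$. Temporally correlated fading is a natural next problem, since Lemma 1 uses the independence of the gains across rounds.

## Appendix

### Proof of Lemma 1

(a) Apply (10) with $z=\langle\phi_{i,k},x\rangle$ and $z'=\langle\phi_{i,k+1},x\rangle$, multiply by $a/N$, and sum over $\mathcal I$. This gives
$$V_{k+1}(x)-2a\langle x,\bar A_kx\rangle\le V_k(x)-\tfrac a2U_k(x)-\tfrac32a\beta Q_k(x).$$
The quadratic form $V_{k+1}=\|\cdot\|^2-a\chi Q_k$ is $\mathcal F_k$-measurable. Since $2\chi\le3$ and $0\le Q_k\le\|\cdot\|^2$,
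$$\mathbb E[V_{k+1}(x+ay)|\mathcal F_k]\le V_{k+1}(x)+2a\langle x,\bar y\rangle+3a^2\sqrt{Q_k(x)}\,\|\bar y\|+a^2\|\bar y\|^2+a^2v.$$
By Young's inequality, the third and fourth terms sum to at most $\frac1{10}a\beta Q_k(x)+\frac12ab\|\bar y\|^2$. Finally, $\|\bar y\|^2\le2U_k(x)+2\|f\|^2$ and $b\le1/4$. Combining these bounds proves (a).

(b) Let $x_n=\Pi_{n,j}x$, and apply (a) in round $n$ with $y=-\hat A_nx_n$ and $f=0$. Independence of the gains gives $v\le(\kappa/N)U_n(x_n)$, and $a\kappa/N\le\eta\le1/4$. Hence $\mathbb EV_n(x_n)$ is nonincreasing, which proves (b).

(c) Averaging (10) under $\bar\pi$ gives
$$2x^\top Ax\ge\tfrac12\|x\|_\Psi^2+\tfrac32\beta\|x\|_\Sigma^2.$$
Also $\|Ax\|\le\|x\|_\Psi$. Expanding $\|Lx\|^2$ proves the first claim.

For the second, $0\preceq A+A^\top\preceq4I$ gives $\|(A+A^\top)x\|^2\le8x^\top Ax$. Together with $\|Ax\|^2\le4x^\top Ax$, this yields $\|A^\top x\|^2\le24x^\top Ax$. Therefore
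$$\|L^\top x\|^2\le\|x\|^2-a\,x^\top Ax\le\|x\|^2-\tfrac34a\beta\|x\|_\Sigma^2.$$
Telescope along $(L^\top)^nx$, and sum over an orthonormal basis of vectors $x$.

(d) We use the following fact here and in Lemma 4.

**(O)** Suppose each $z_j$ is a square-integrable function of the trajectories and the round-$j$ channel variables, with mean zero given the trajectories. Then the vectors $\Pi_{k,j+1}z_j$, $j<k$, are orthogonal in $L^2$.

To see this for $j<j'$, condition on the trajectories and on the channel variables of the rounds after $j$. Only $z_j$ remains random, and it has mean zero.

Now $e_k=\Pi_{k,0}e_0+a\sum_{j<k}\Pi_{k,j+1}\zeta_j$. Split $\zeta_j$ into $N^{-1}\sum_i\xi_{i,j}$, whose norm is at most $\sigma_*$, and a channel part. The channel part satisfies (O) and has second moment at most $\kappa\sigma_*^2/N+d\nu$. By (b),
$$\|e_k\|_2^2\le C\big[\delta_0^2+a^2k^2\sigma_*^2+ak(\eta\sigma_*^2+ad\nu)\big]\le C(1+ak)^2K_0.$$
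The same argument with powers of $L$ bounds $J_k$, and hence $H_k$. ∎

### Proof of Lemma 2

Let $\pi_m$ be the conditional law of $o_{i,k}$ given $\mathcal G_{k-m\tau}$, and put $\Delta_m(o)=|\pi_m(o)-\bar\pi(o)|$. Independence, the Markov property and (2) give $\sum_o\Delta_m(o)\le2^{1-m}$. Also $\Delta_m\le\pi_m+\bar\pi$.

For $\mathcal G_{k-m\tau}$-measurable $X'$ and $Y'$, Cauchy–Schwarz gives
$$|B_{u,v}(X',Y')|\le\Big(\mathbb E\sum_o\Delta_m(o)\langle u(o),X'\rangle^2\Big)^{1/2}\Big(\mathbb E\sum_o\Delta_m(o)\langle v(o),Y'\rangle^2\Big)^{1/2}.\tag{13}$$
The first factor is at most $\min\{\sqrt8\,2^{-m/2}\|X'\|_2,\ S_u(X')\}$, and likewise for the second.

Write $X_m=\mathbb E[X|\mathcal G_{k-m\tau}]$ and $x_m=\|X-X_m\|_2$, and define $Y_m,y_m$ in the same way. Let $M=\lfloor k/(2\tau)\rfloor$ and $B=B_{u,v}$. By bilinearity,
$$B(X,Y)=B(X_M,Y_M)+\sum_{m=0}^{M-1}\big[B(X_m-X_{m+1},Y_m)+B(X_{m+1},Y_m-Y_{m+1})\big].$$
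By (13), the first term is at most $8\cdot2^{-M}\|X\|_2\|Y\|_2$ in absolute value.

Conditional expectations are orthogonal projections, so $\|X_m-X_{m+1}\|_2\le x_{m+1}$ and $x_m\le x_{m+1}$. Since $S_u$ is a seminorm bounded by $\sqrt8\|\cdot\|_2$, we also have $S_u(X_m)\le S_u(X)+\sqrt8\,x_m$. The same statements hold for $Y$. By (13), the sum is therefore at most
$$C\sum_{m=1}^M2^{-m/2}\big[x_mS_v(Y)+y_mS_u(X)+x_my_m\big]$$
in absolute value. Cauchy–Schwarz in $m$ proves the first claim.

For the second, take $Y=X$ and $v=u$. Young's inequality gives
$$|B_{u,u}(X,X)|\le\tfrac1{11}S_u(X)^2+C\big[D(X)^2+2^{-k/(2\tau)}\|X\|_2^2\big].$$
The left side is the absolute difference of the two summands of $S_u(X)^2$. Rearranging gives the ratio $12/10$. ∎

### Proof of Lemma 3

For one agent, $j<l$, and vector-valued functions $F,G$, we have
$$|\operatorname{tr}\operatorname{Cov}(F(o_j),G(o_l))|\le\sqrt{8\epsilon_{l-j-1}}\,\|F(o_j)\|_2\|G(o_l)\|_2.$$
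This is a form of Ibragimov's inequality [23]. To verify it, let $\Delta(o,o')$ be the absolute difference between the joint law of $(o_j,o_l)$ and the product of its marginals. Then $\sum_{o'}\Delta(o,o')\le4\epsilon_{l-j-1}\Pr(o_j=o)$ and $\sum_o\Delta(o,o')\le2\Pr(o_l=o')$, and Cauchy–Schwarz applies. Consequently, the total variance of any sum $\sum_jF_j(o_j)$ is at most $C\tau\sum_j\|F_j(o_j)\|_2^2$.

Now expand $J_k=L^ke_0+a\sum_{j<k}L^{k-1-j}\zeta_j$. The agents are independent. The terms $(\hat h_{i,j}-1)\xi_{i,j}$ and $w_j$ are uncorrelated with one another and with every function of the trajectories. Thus, for any fixed matrix $M$,
$$\|M(J_k-\mathbb EJ_k)\|_2^2\le\sum_{j<k}\Big[\frac{Ca\eta\sigma_*^2}N\sum_i\|ML^{k-1-j}\phi_{i,j}\|_2^2+a^2\nu\|ML^{k-1-j}\|_F^2\Big].\tag{14}$$
In addition, $\|\mathbb E\zeta_j\|\le2\epsilon_j\sigma_*$, because $\mathbb E_{\bar\pi}\xi=0$.

*First bound.* Take $M=I$. We have $\|L^n\|^2\le\rho^n$ and
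$$\|L^n\phi_{i,j}\|_2^2\le\operatorname{tr}(L^n\Sigma(L^n)^\top)+\epsilon_j\rho^n.$$
By Lemma 1(c) and (12), the right side of (14) at $k=T$ is at most
$$C\big[d\eta\sigma_*^2/\beta+a\tau\eta\sigma_*^2\rho^T+ad\nu/\lambda\big].$$
Also, (12) gives $\|\mathbb EJ_T\|\le\rho^{T/2}(\delta_0+Ca\tau\sigma_*)$. The first bound follows.

*Second bound.* Telescoping Lemma 1(c) gives $a\sum_n\rho^{-n-1}\|L^nx\|_\Psi^2\le4\|x\|^2$. Hence, for $-1\le j<T$,
$$\mathcal W\big[\mathbf 1_{\{k>j\}}\|L^{k-1-j}x\|_\Psi^2\big]\le4\rho^{T-1-j}\|x\|^2.\tag{15}$$
Apply this to (14) with $M=\Psi^{1/2}$. The centered part contributes at most $C(\eta\sigma_*^2+ad\nu)/\lambda$. For the mean, Minkowski's inequality, (15) and (12) give
$$\mathcal W\big[\|\mathbb EJ_k\|_\Psi^2\big]\le C\rho^T(\delta_0+a\tau\sigma_*)^2\le C\mathcal R_T.\qquad∎$$

### Proof of Lemma 4

Fix $i$, $k$ and $\ell=m\tau\le k/2$, with $m\ge1$. All sums over $j$ in this proof run from $k-\ell$ to $k-1$.

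Suppose each $Z_j$ is a square-integrable function of the model's random variables that does not involve $h_{i,j},h_{i,j+1},\dots$. Then the vectors $(\hat h_{i,j}-1)Z_j$ are orthogonal, and so
$$\Big\|\frac aN\sum_j\hat h_{i,j}Z_j\Big\|_2^2\le\frac{2a^2(\ell+\kappa)}{N^2}\sum_j\|Z_j\|_2^2\le\frac{2m\eta^2}\tau\sum_j\|Z_j\|_2^2.\tag{16}$$

*Step 1: influence on $J_k$.* By (3), $J_k$ is the sum of a $\mathcal G_{k-\ell}$-measurable vector and
$$\Delta^J=\frac aN\sum_j\hat h_{i,j}L^{k-1-j}\xi_{i,j},\qquad \|\Delta^J\|_2^2\le2m^2\eta^2\sigma_*^2,\tag{17}$$
where the bound comes from (16). Conditional expectation is the best $L^2$ approximation, so $D_{i,k}(J_k)\le C\eta\sigma_*$.

The second part of Lemma 2 and Lemma 1(d) now give
$$\bar S_k\le C\big[\mathbb E\|J_k\|_\Psi^2+\eta^2\sigma_*^2+t_k\big].$$
Lemma 3 and (12) then yield $\mathcal W[\bar S_k]\le C\mathcal B$.

*Step 2: a representation of $H_k$.* In the recursion (9) for $e_k$, treat agent $i$'s whole transmission as an input, and unroll from round $k-\ell$. This shows that $e_k$ is a $\mathcal G_{k-\ell}$-measurable vector plus
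$$\frac aN\sum_j\hat h_{i,j}\Pi^{-i}_{k,j+1}(\xi_{i,j}-A_{i,j}e_j).$$
Subtracting (17), we see that $H_k$ is a $\mathcal G_{k-\ell}$-measurable vector plus $\frac aN\sum_j\hat h_{i,j}Z_j$, where
$$Z_j=(\Pi^{-i}_{k,j+1}-L^{k-1-j})\xi_{i,j}-\Pi^{-i}_{k,j+1}A_{i,j}e_j.$$
These vectors satisfy the hypothesis of (16).

*Step 3: the random product is close to the power of $L$.* Let $x$ be a fixed unit vector, let $k-\ell\le r\le k$, and put $x_n=L^{n-r}x$. Telescoping gives
$$(\Pi^{-i}_{k,r}-L^{k-r})x=-a\sum_{n=r}^{k-1}\Pi^{-i}_{k,n+1}\big[(\hat A^{-i}_n-\bar A^{-i}_n)x_n+(\bar A^{-i}_n-A)x_n\big].$$
For every agent $i'$, (2) gives $\|A_{i',n}x_n\|_2^2\le\|x_n\|_\Psi^2+4\epsilon_n$ and $\|\mathbb EA_{i',n}-A\|\le4\epsilon_n$. By independence across agents,
$$\|(\hat A^{-i}_n-\bar A^{-i}_n)x_n\|_2^2\le\frac\kappa N\big(\|x_n\|_\Psi^2+4\epsilon_n\big),$$
$$\|(\bar A^{-i}_n-A)x_n\|_2^2\le\frac{\|x_n\|_\Psi^2+4\epsilon_n}N+\Big(\frac{\|Ax_n\|}N+4\epsilon_n\Big)^2\le C\Big(\frac{\|x_n\|_\Psi^2}N+\epsilon_n\Big).$$
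Use (O) for the first family of terms, Cauchy–Schwarz for the second, and Lemma 1(b) for both. We obtain
$$\begin{aligned}\|(\Pi^{-i}_{k,r}-L^{k-r})x\|_2^2&\le Ca^2\sum_{n=r}^{k-1}\Big[\frac{\ell+\kappa}N\|x_n\|_\Psi^2+\Big(\ell+\frac\kappa N\Big)\epsilon_n\Big]\\&\le C\big[m\eta+(1+ak)^22^{-k/(2\tau)}\big].\end{aligned}\tag{18}$$
The last step uses $a\sum_n\|x_n\|_\Psi^2\le4$, $a\kappa/N\le1$ and $n\ge k/2$.

*Step 4: influence on $H_k$.* The vector $\xi_{i,j}$ is independent of $\Pi^{-i}_{k,j+1}$, so (18) applies conditionally on it. The vector $A_{i,j}e_j$ is $\mathcal F_{j+1}$-measurable, so Lemma 1(b) applies to it. Hence
$$\|Z_j\|_2^2\le C\big[m\eta\sigma_*^2+t_k+\mathbb E\langle\psi_{i,j},e_j\rangle^2\big].$$
Insert this into (16), sum over $m$ with weights $2^{-m/2}$, and average over $i$:
$$\bar D_k\le C\eta^2\Big[\eta\sigma_*^2+t_k+\sum_{1\le m\le k/(2\tau)}\frac{m2^{-m/2}}\tau\sum_{j=k-m\tau}^{k-1}\mathbb EU_j(e_j)\Big].$$
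Now apply $\mathcal W$. For fixed $m$, each $j$ occurs for at most $m\tau$ values of $k$. For those values, (11) gives $\rho^{T-1-k}\le2^{m/4}\rho^{T-1-j}$. Since $\sum_mm^22^{-m/4}<\infty$,
$$\mathcal W[\bar D_k]\le C\eta^2\big(\mathcal B+\mathcal W[\mathbb EU_k(e_k)]\big).$$
The bound $\mathbb EU_k(e_k)\le2\bar U_k+2\bar S_k$ and Step 1 finish the proof. ∎

### Proof of Lemma 5

By Lemma 1(d), the last term in Lemma 2 is at most $Ct_k$ in each application below.

(a) Apply the second part of Lemma 2 with $X=H_k$ and $u(s,s')=\phi(s')$, and average over $i$.

(b) We have $\mathbb E\langle H_k,f_k\rangle=-N^{-1}\sum_iB_{\phi,\psi}(H_k,J_k)$, where $\phi$ stands for the map $(s,s')\mapsto\phi(s)$. The identity $\phi(s)=\psi(o)+\gamma\phi(s')$ and part (a) give
$$\frac1N\sum_iS_\phi(H_k)^2\le C(\bar U_k+\bar Q_k+\bar D_k+t_k).$$
By Lemmas 2 and 4, and Cauchy–Schwarz over $i$,
$$2\mathbb E\langle H_k,f_k\rangle\le C\Big[\sqrt{\bar D_k\bar S_k}+\eta\sigma_*\sqrt{\bar U_k+\bar Q_k+\bar D_k+t_k}+t_k\Big].$$
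The first root is at most $\bar D_k/\eta+\eta\bar S_k$. By Young's inequality, the second term, including its constant, is at most
$$\tfrac\beta{16}(\bar U_k+\bar Q_k+\bar D_k+t_k)+C\eta^2\sigma_*^2/\beta.$$
This proves (b).

(c) Put $M_i=N^{-1}\sum_{i'\ne i}(A_{i',k}-A)$ and $X_i=M_iJ_k$. Let $S_i$ denote $S_\psi(J_k)$ for agent $i$. Since $-f_k=X_i+N^{-1}(A_{i,k}-A)J_k$ for every $i$,
$$\|f_k\|_2^2=\frac1N\sum_i\Big[B_{\phi,\psi}(X_i,J_k)+\frac1N\|(A_{i,k}-A)J_k\|_2^2\Big].$$
We have $\|(A_{i,k}-A)J_k\|_2^2\le2S_i^2$, and therefore $S_\phi(X_i)\le\sqrt2\|f_k\|_2+2S_i/N$.

The matrix $M_i$ is $\mathcal G_0$-measurable and is independent of the vector $\Delta^J$ in (17). It satisfies $\|M_i\|\le4$ and $\mathbb E\|M_i\|_F^2\le4/N+16\epsilon_k^2$. Since $X_i-M_i\Delta^J$ is $\mathcal G_{k-m\tau}$-measurable, (17) gives
$$D_{i,k}(X_i)\le C\eta\sigma_*(N^{-1/2}+\epsilon_k).$$
Lemma 1(d) also gives $\eta\sigma_*\epsilon_kS_i\le Ct_k$. Applying Lemma 2 and averaging over $i$, we obtain
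$$\|f_k\|_2^2\le C\Big[\eta\sigma_*\sqrt{\bar S_k/N}+\eta\sigma_*\|f_k\|_2+\eta^2\sigma_*^2+t_k+\bar S_k/N\Big].$$
Young's inequality yields (c). ∎

### Conclusion of the proof of Theorem 1

Apply Lemma 1(a) to (9), with $x=H_k$, $y=-\hat A_ke_k+AJ_k$ and $f=f_k$. The conditional variance satisfies
$$a\,\mathbb Ev\le\frac{a\kappa}N\,\mathbb EU_k(e_k)\le2\eta(\bar U_k+\bar S_k).$$
By Lemma 5(c), (11) and $a/N\le\eta$,
$$b\|f_k\|_2^2\le C\big[(\eta/\beta)\bar S_k+\eta^2\sigma_*^2+t_k\big].$$
Bound the cross term by Lemma 5(b). Since $\frac14-\frac1{16}-2\eta\ge\frac18$, we retain the negative terms $-\frac a8\bar U_k-\frac65a\beta\bar Q_k$. By Lemma 5(a),
$$\lambda\,\mathbb EV_k(H_k)\le\beta\,\mathbb E\|H_k\|_\Sigma^2\le\tfrac65\beta\bar Q_k+C(\bar D_k+t_k).$$
Together, these estimates give
$$\mathbb EV_{k+1}(H_{k+1})\le\rho\,\mathbb EV_k(H_k)-\frac a8\bar U_k+Ca\Big[\frac{\bar D_k}\eta+\frac\eta\beta\bar S_k+\frac{\eta^2\sigma_*^2}\beta+t_k\Big].$$
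Unroll from $H_0=0$, and use Lemma 4 and (12):
$$\tfrac12\|H_T\|_2^2+\tfrac18\mathcal W[\bar U_k]\le C_*\eta\,\mathcal W[\bar U_k]+C\Big(\frac\eta\beta\mathcal B+\mathcal R_T\Big).$$
Here $C_*$ is universal and does not depend on $c$, and $\mathcal W[\bar U_k]$ is finite by Lemma 1(d). Choose $c=\min\{1/32,\,1/(16C_*)\}$. Since $\eta\le c$,
$$\|H_T\|_2^2+\mathcal W[\bar U_k]\le C\Big(\frac\eta\beta\mathcal B+\mathcal R_T\Big).\tag{19}$$
As $\eta\le\beta$, this proves (6).

Finally, $\mathbb E\delta_T^2\le2\|J_T\|_2^2+2\|H_T\|_2^2$. Lemma 3 and (6) give (5), because $(\eta/\beta)\,ad\nu/\lambda\le ad\nu/\lambda$. ∎

### Proof of Corollary 1

For $a=\Lambda/(\lambda T)$, condition (8) is exactly (4). Moreover, $\rho^T\le(NT)^{-4}$ and $1+a\tau\le2T$, so $\mathcal R_T\le8K_0/(NT)$. Substitute into (5). The parts of $K_0/(NT)$ that involve $\sigma_*^2$ and $ad\nu$ are absorbed by the second and fourth terms of (5). ∎

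### Proof of Corollary 2

In this proof, implicit constants may depend on the fixed instance, channel and $\theta_0$, but not on $N$ or $T$.

Since $a\to0$, condition (4) holds for all large $T$. We have $n:=T-T_0\sim T$ and $aT_0/\log(NT)\to\infty$. Thus $\mathcal R_k=o(1/(NT))$ uniformly in $k\ge T_0$. Also,
$$a^2T/N=O\big(\log^{4/3}(NT)/(NT)^{1/3}\big)\to0.$$
By (6), $\|H_k\|_2^2=o(1/(NT))$ uniformly in $k\ge T_0$.

Summing (3) gives
$$\frac1n\sum_{k=T_0}^{T-1}J_k=A^{-1}\bar\zeta+\frac{A^{-1}(J_{T_0}-J_T)}{an},\qquad \bar\zeta=\frac1n\sum_{k=T_0}^{T-1}\zeta_k.$$
By Lemma 3 and $aT\to\infty$, the boundary term has second moment $O(1/(aNT^2))=o(1/(NT))$. Next, $\|\mathbb E\bar\zeta\|^2\le4\sigma_*^2\epsilon_{T_0}^2=o(1/(NT))$.

Geometric mixing gives $n^{-1}\operatorname{Cov}(\sum_{k=T_0}^{T-1}\xi_{i,k})\to\Gamma$, uniformly over the finitely many initial states. By independence,
$$Nn\operatorname{Cov}(\bar\zeta)=\Gamma+\kappa\Gamma_0+N\nu I+o(1).$$
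The right side is bounded, so the triangle inequality in $L^2$ completes the proof. ∎

### Proof of Theorem 2

(a) Take the $p$-refreshing chain with uniform $\pi$ on the states $(j,z)\in\{1,\dots,d\}\times\{\pm1\}$. Let $\phi(j,z)$ be $\sqrt{d\omega}$ times the $j$-th basis vector, and let $R(j,z)=z$. Then $\Sigma=\omega I$, $\theta^*=0$, $\sigma_*=1$, and
$$A=\omega\big[(\beta+\gamma p)I-\gamma p\,\mathbf 1\mathbf 1^\top/d\big].$$
This matrix is symmetric, with eigenvalues in $[\lambda,2\lambda]$. The stationary lag-$n$ covariance of $\xi$ is $\omega(1-p)^{|n|}I$. Summing over the eigenvalues $l$ of $L$, with multiplicity,
$$\lim_{T\to\infty}\|J_T\|_2^2=\sum_l\frac{a^2}{1-l^2}\Big[\frac\omega N\Big(\frac{1+l(1-p)}{1-l(1-p)}+\kappa\Big)+\nu\Big].$$
Here $1-l^2\le4a\lambda$ and $1-l(1-p)\le p+2a\lambda\le4/\tau$. The limit is therefore at least $F/16$, where $F=d\eta/\beta+ad\nu/\lambda$.

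Since $d\lambda\le\beta$, (6) gives $\limsup_T\|H_T\|_2^2\le C\eta F/(d\lambda)\le Cc'F$. Now use $\mathbb E\delta_T^2\ge\frac12\|J_T\|_2^2-\|H_T\|_2^2$ and take $c'$ small.

(b) Take the $p$-refreshing chain on $z\in\{-1,0,1\}$ with $\pi=(\frac14,\frac12,\frac14)$. Let $\phi(z)=(z/2,\sqrt\omega)$ and $R(z)=2z^2-1$. Then $\theta^*=0$, $\sigma_*=1$, the first coordinate of $\xi$ is $z/2$, and
$$\Sigma=\operatorname{diag}(1/8,\ \omega),\qquad A=\operatorname{diag}\big((1+p)/16,\ \lambda\big),\qquad\lambda=\omega/2.$$
The receiver noise does not affect $\mathbb E\theta_T$, so we may assume $\nu=0$. Also $\mathbb EJ_T\to0$, so it suffices to bound $\mathbb EH_T$ from below.

By (9), $\mathbb EH_{k+1}=L\,\mathbb EH_k-a\mathbb E[(\bar A_k-A)e_k]$. The second row of $A_{i,k}-A$ is $(\sqrt\omega\,\psi_{i,k}(1),\,0)$, and the second diagonal entry of $L$ is $\rho$. Hence
$$\mathbb EH_T(2)=-\sqrt\omega\;\mathcal W\Big[\frac1N\sum_i\mathbb E\big[\psi_{i,k}(1)\big(J_k(1)+H_k(1)\big)\big]\Big].\tag{20}$$

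Put $l=1-a(1+p)/16$. At stationarity, $\mathbb E[\psi_{i,k}(1)\xi_{i,k-n}(1)]=(1+p)(1-p)^n/16$. The contributions of the other agents vanish in the limit, by independence. Thus
$$\lim_{k\to\infty}\mathbb E[\psi_{i,k}(1)J_k(1)]=\frac a{16N}\,\frac{1-p^2}{1-l(1-p)}\ge\frac{3a\tau}{256N}\ge\frac\eta{200}.$$
Here we used $1-l(1-p)\le p+a/8\le4/\tau$, $p\le1/2$ and $\kappa\le\tau$.

For the other term in (20), apply Lemma 2 with $u\equiv X\equiv(1,0)$, $v(o)=(\psi(o)(1),0)$ and $Y=H_k$. Since $D(X)=0$ and $\mathbb E_{\bar\pi}v=0$, Lemma 1(d) gives
$$|\mathbb E[\psi_{i,k}(1)H_k(1)]|\le CD_{i,k}(H_k)+o(1)\qquad(k\to\infty).$$
Lemma 4 and (19) give $\mathcal W[\bar D_k]\le C\eta^2\mathcal B$, and $\mathcal B\to\eta/\lambda$ as $T\to\infty$. By Cauchy–Schwarz, $\limsup_T\mathcal W[\bar D_k^{1/2}]\le C\eta^{3/2}/\lambda$. Therefore, for $c'$ small enough,
$$\liminf_{T\to\infty}|\mathbb EH_T(2)|\ge\frac{\sqrt\omega}\lambda\Big(\frac\eta{200}-C\eta^{3/2}\Big)\ge\frac\eta{200\sqrt\omega}.$$

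(c) Take the states $0,\dots,n$. From $j<n$ the chain moves to $j+1$. From $n$ it moves to $0$ with probability $1/(10n)$, and otherwise stays. Then $\pi(n)=10/11$.

From any initial state, the chain is at $n$ at time $n$ with probability at least $9/10$. From $0$ it cannot be there earlier. Hence $\tau=n$.

Let $\phi\equiv1$ and $R(s)=\pm\mathbf 1_{\{s=n\}}$. Then $\theta^*=\pm10/(11\beta)$ and $\sigma_*\le1$. If all agents start at $0$, the observations in rounds $0,\dots,n-1$ are the same for both signs. For one of the two signs, any estimator therefore has mean-square error at least $(10/(11\beta))^2\ge1/(2\beta^2)$. ∎
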